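\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\tg}{\mathbf{t}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\Jm}{J^{(m)}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\dv}{div}

\title[Global well-posedness of tracking Dirichlet data]{On the global well-posedness of tracking Dirichlet data for star-shaped Bernoulli problems in two and three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

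\begin{document}

\begin{abstract}
The exterior Bernoulli problem is often solved by minimizing a boundary misfit over trial domains. Such functionals are nonconvex, and their Hessian at the solution says nothing about where a descent method may stop. We study the global behaviour of the Dirichlet tracking functional of Gong and Liu, which coincides with the $L^2$ Neumann tracking functional. For a star-shaped core in dimension two or three, we prove that every smooth star-shaped stationary domain solves the free boundary problem. This holds for the classical data (constant boundary values, no source), and more generally under a radial monotonicity assumption. In the larger class the restriction on the dimension is sharp, and the Kohn--Vogelius functional can have false stationary points already in dimension three. For classical data and a core bounded by a $C^2$ radial graph, again in dimension two or three, the implicit $L^2$ gradient method on Lipschitz radial graphs in a fixed large ball converges to the solution from every initial shape and for every step size, with a rate. For classical data and a smooth convex core in the plane, neither functional has a false stationary point among smooth annular domains, star-shaped or not.
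\end{abstract}

\maketitle

\section{Introduction}

Let $K\subset\R^n$ be a compact set, called the core, and let $\Sigma=\partial K$. Given $f\geq0$, $g>0$ and $h>0$, the exterior Bernoulli problem asks for a hypersurface $\Gamma$ surrounding $K$ such that, in the region $\Omega$ between $\Sigma$ and $\Gamma$, one can solve
\begin{equation*}
(\mathbf P)\quad
\begin{cases}
-\Delta u=f&\text{in }\Omega,\\
u=0,\quad-\partial_\nn u=g&\text{on }\Gamma,\\
u=h&\text{on }\Sigma.
\end{cases}
\end{equation*}
We call the data \emph{classical} if $f=0$ and $g,h$ are constants. For existence we refer to \cite{AC}, and for uniqueness around star-shaped cores to \cite{Tepper,AM}.

In the shape optimization approach one solves, on a trial domain, one or both of the problems
\begin{equation}\label{states}
\begin{cases}
-\Delta u=f&\text{in }\Omega,\\
u=0&\text{on }\Gamma,\\
u=h&\text{on }\Sigma,
\end{cases}
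\qquad\qquad
\begin{cases}
-\Delta v=f&\text{in }\Omega,\\
-\partial_\nn v=g&\text{on }\Gamma,\\
v=h&\text{on }\Sigma,
\end{cases}
\end{equation}
and minimizes the defect in the omitted condition. Put $k=-\partial_\nn u$ on $\Gamma$ and $w=v-u$. In the numbering of \cite{GL}, the standard choices are
\begin{equation*}
J_1=\frac12\int_\Gamma(k-g)^2\,d\sigma,\qquad J_2=\frac12\int_\Gamma v^2\,d\sigma,\qquad J_4=\int_\Omega|\nabla w|^2\,dx .
\end{equation*}
Eppler and Harbrecht showed, under a sign condition involving the curvature, that the shape Hessian of $J_1$ at a solution is coercive in $H^1$ \cite{EH1}. The Hessians of $J_2$ and of the Kohn--Vogelius functional $J_4$ are coercive only in weaker norms \cite{EH2,EH3}. Gong and Liu \cite{GL} recovered $H^1$ coercivity for Dirichlet tracking. They extend $v|_\Gamma$ harmonically, with the value zero on $\Sigma$, and measure the normal derivative of the extension in $L^2(\Gamma)$. This extension is $w$, and $\partial_\nn w=k-g$. Their functional is therefore
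\begin{equation}\label{J}
J=\frac12\int_\Gamma(\partial_\nn w)^2\,d\sigma=\frac12\int_\Gamma(k-g)^2\,d\sigma=J_1 .
\end{equation}

All these results are local. They concern a small neighbourhood of the solution, as does the convergence theory for the Ritz--Galerkin method \cite{EHS}, and in \cite{GL} only local minima are expected because of nonconvexity. A computation does not start in that neighbourhood. One wants to know whether it can stop at a \emph{false stationary point}, that is, a stationary domain which does not solve $(\mathbf P)$.

This question does not arise for the energy functional of \cite{AC}, whose Euler--Lagrange equation is $k=g$. Its gradient flow has a comparison principle, which Cardaliaguet and Ley \cite{CL1,CL2} used to construct global solutions and, under suitable assumptions on the core, to prove convergence. For $J$, with classical data, the stationarity condition is
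\begin{equation}\label{EL}
k\,\Lambda(k-g)+\tfrac12\HH\,(k^2-g^2)=0\quad\text{on }\Gamma,
\end{equation}
where $\Lambda$ is the Dirichlet-to-Neumann map and $\HH$ is the sum of the principal curvatures. If $\HH\geq0$, Hopf's lemma gives $k=g$. But trial boundaries need not be mean convex, and neither need the solution. We know of no earlier result that excludes false stationary points of $J$ without such a restriction, or that gives global convergence of a gradient method for $J$.

We prove the following.

\begin{itemize}
\item[(1)] \emph{No false stationary points} (Theorem \ref{main} and Corollary \ref{cor}). Let $n\leq3$, let $K$ be star-shaped and let the data be classical. If $G$ is the density of the Euler derivative of $J$, then every smooth star-shaped trial boundary satisfies
\begin{equation}\label{intro}
\int_\Gamma|G|\,x\cdot\nn\,d\sigma\ \geq\
\begin{cases}
\frac12\int_\Gamma|k^2-g^2|\,d\sigma,&n=2,\\[3pt]
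g\int_\Gamma|k-g|\,d\sigma,&n=3.
\end{cases}
\end{equation}
In particular, the stationary ones solve $(\mathbf P)$. This conclusion extends to radially monotone data, and to all dimensions if the weight $|x|^{3-n}$ is inserted in $J$.

\item[(2)] \emph{Global convergence} (Theorems \ref{path} and \ref{conv}). Suppose in addition that $\Sigma$ is a $C^2$ radial graph, and consider the Lipschitz radial graphs in a fixed large ball. Every nonempty sublevel set of $J$ is contractible. The implicit $L^2$ gradient method converges from every initial shape and for every step size. Both $J$ and the squared $L^2$ error of the boundary decay at least like the inverse of the elapsed time. No bound on the slope or curvature of the iterates is assumed.

\item[(3)] \emph{Annular domains in the plane} (Theorem \ref{planar}). For classical data and a smooth convex core in $\R^2$, neither $J$ nor $J_4$ has a false stationary point among all smooth Jordan curves around $K$.

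\item[(4)] \emph{Sharpness} (Theorem \ref{examples}). There are radial data in the monotone class of (1) for which $J$ has a false stationary point when $n\geq4$. The same holds for $J_4$ when $n\geq3$, and for $J_2$ when $n\geq2$. The first two examples have $f\neq0$.
\end{itemize}

One idea underlies (1) and (2): dilate the part of $\Gamma$ where $k>g$ and contract the part where $k<g$. This velocity is discontinuous. In (1) we control its jump by the convexity inequality for $\Lambda$ from \cite{CM,AMS}. The closest precedent for this step is the work of Alazard, Meunier and Smets \cite{AMS}, who combine that inequality with an identity for the vertical derivative of the pressure to obtain Lyapunov functionals for the Hele-Shaw flow. In (2) we bridge the jump by a piece of exact free boundary, obtained from a problem with two obstacles. Comparison with dilated copies is the classical Lavrentiev argument for uniqueness \cite{Tepper,AM}.

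Section 2 fixes the setting. Section 3 treats stationary points and Section 4 global convergence. Section 5 contains the counterexamples and a discussion of what remains open.

\section{Preliminaries}

\subsection{The setting and the Euler derivative}

Throughout, $n\geq2$, and $K$ is the closure of a bounded Lipschitz domain with $\lambda K\subset K$ for $0\leq\lambda\leq1$. The data are smooth up to $\Sigma$. For a positive Lipschitz function $r$ on $\Sp=\Sp^{n-1}$ let
\begin{equation*}
D_r=\{\varrho\theta:\ \theta\in\Sp,\ 0\leq\varrho<r(\theta)\},\qquad\Gamma=\partial D_r,\qquad\Omega=D_r\setminus K .
\end{equation*}
We call $r$ \emph{admissible} if $K\subset D_r$, and \emph{smooth} if $r\in X=C^{3,\alpha}(\Sp)$, as in \cite{GL}. Functions on $\Gamma$ are also regarded as functions of $\theta$. The outer normal $\nn$ and the surface measure satisfy
\begin{equation}\label{measure}
d\sigma=r^{n-1}\sqrt{1+|\nabla_{\Sp}\log r|^2}\,d\theta,\qquad x\cdot\nn\,d\sigma=r^n\,d\theta .
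\end{equation}
For $q$ on $\Gamma$, let $\widehat q$ be the harmonic function in $\Omega$ equal to $q$ on $\Gamma$ and to $0$ on $\Sigma$. The operator $\Lambda q=\partial_\nn\widehat q$ is symmetric in $L^2(\Gamma)$.

To treat all dimensions together we use, for $m\in\R$, the functionals
\begin{equation*}
\Jm(r)=\frac12\int_\Gamma\omega\,p^2\,d\sigma,\qquad\omega=|x|^{2m+1-n},\qquad p=k-g .
\end{equation*}
The functional $J$ corresponds to $m=(n-1)/2$.

\begin{Lemma}\label{euler}
If $\Gamma$ is of class $C^{3,\alpha}$ and the velocity field $V$ vanishes near $K$, then $d\Jm[V]=\int_\Gamma G\,V\cdot\nn\,d\sigma$, where
\begin{equation}\label{G}
G=-k\Lambda(\omega p)-\omega p\,(\HH k-f+\partial_\nn g)+\tfrac12p^2(\HH\omega+\partial_\nn\omega).
\end{equation}
\end{Lemma}

\begin{proof}
On $\Gamma$ we have $\nabla u=-k\nn$ with $k>0$, and the equation gives
\begin{equation}\label{unn}
\partial_\nn^2u=\HH k-f .
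\end{equation}
The shape derivative of $u$ is the harmonic extension of $kV\cdot\nn$. Hence on $\Gamma$ the function $|\nabla u|$ has shape derivative $-\Lambda(kV\cdot\nn)$ and normal derivative $f-\HH k$. The Euler derivative of $\int_\Gamma y\,d\sigma$ is $\int_\Gamma[y'+(\partial_\nn y+\HH y)V\cdot\nn]\,d\sigma$, see \cite{SZ}. Take $y=\frac12\omega(|\nabla u|-g)^2$ and use the symmetry of $\Lambda$.
\end{proof}

For $\omega=1$ this is the formula of \cite{EH1,GL}. A radial perturbation $dr$ gives $d\Jm(r)[dr]=\int_\Sp G\,r^{n-1}dr\,d\theta$. Thus a smooth $r$ is stationary if and only if $G=0$.

\subsection{The monotonicity assumption}

\begin{Definition}
Let $\mu\in\R$. We say that $(H_\mu)$ holds if there is a function $U\geq0$, of class $C^2$ in $\R^n\setminus K$ and continuous up to $\Sigma$, with $-\Delta U\geq f$ and $U|_\Sigma=h$, such that
\begin{equation*}
\lambda^{\mu-1}U(\lambda x)\leq U(x),\qquad\lambda^{\mu+1}f(\lambda x)\leq f(x)\qquad\text{for all }x\notin K,\ \lambda\geq1 .
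\end{equation*}
\end{Definition}

\begin{Lemma}\label{classical}
Classical data satisfy $(H_1)$. If moreover $n\geq3$ and $K=\overline{D_\ell}$ with $\ell\in C^2(\Sp)$, they satisfy $(H_\mu)$ for some $\mu>1$. For a ball centred at the origin in dimension $n\geq3$ one can take $\mu=n-1$.
\end{Lemma}

\begin{proof}
For $(H_1)$ take $U=h$. For $n\geq3$ let $U$ be harmonic outside $K$, equal to $h$ on $\Sigma$ and zero at infinity. By Hopf's lemma $\varepsilon=\min_\Sigma(-x\cdot\nabla U)/h$ is positive. The harmonic function $-x\cdot\nabla U-\varepsilon U$ vanishes at infinity and is nonnegative on $\Sigma$, hence everywhere. This is $(H_{1+\varepsilon})$. For a ball, $\varepsilon=n-2$.
\end{proof}

We extend the Dirichlet state $u$ by zero outside $D_r$.

\begin{Lemma}\label{scaling}
Assume $(H_\mu)$. Let $r_1,r_2$ be admissible, with states $u_1,u_2$, and let $r_1\leq\lambda r_2$ for some $\lambda\geq1$. Then $\lambda^{\mu-1}u_1(\lambda x)\leq u_2(x)$ in $D_{r_2}\setminus K$.
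\end{Lemma}

\begin{proof}
We have $0\leq u_1\leq U$, and $-\Delta u_1\leq f$ in $\R^n\setminus K$ in the sense of distributions. Also $\lambda x\notin K$ if $x\notin K$. So $y(x)=\lambda^{\mu-1}u_1(\lambda x)$ satisfies $-\Delta y\leq f$ and $y\leq U$ outside $K$, and it vanishes on $\partial D_{r_2}$. The maximum principle gives $y\leq u_2$.
\end{proof}

\section{Stationary points}

\subsection{Star-shaped domains}

We use the convention $\sgn0=0$.

\begin{Lemma}\label{kato}
Assume $(H_\mu)$ and let $r$ be smooth and admissible. For every $q\in C^{1,\alpha}(\Gamma)$,
\begin{equation*}
\int_\Gamma\sgn(q)\,k\,(\Lambda q)\,x\cdot\nn\,d\sigma\geq\int_\Gamma|q|\,\big[\mu k+x\cdot\nabla_\Gamma k-(\HH k-f)\,x\cdot\nn\big]\,d\sigma .
\end{equation*}
\end{Lemma}

\begin{proof}
Let $Z=(1-\mu)u-x\cdot\nabla u$. Differentiating Lemma \ref{scaling} at $\lambda=1$, with $r_1=r_2=r$, gives $Z\geq0$ in $\Omega$. Moreover
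\begin{equation*}
-\Delta Z=-(1+\mu)f-x\cdot\nabla f\geq0 .
\end{equation*}
The trace of $Z$ on $\Gamma$ is $z=k\,x\cdot\nn>0$. By the maximum principle $Z\geq\widehat z$, and therefore $\Lambda z\geq\partial_\nn Z$. On $\Gamma$, \eqref{unn} gives $\nabla^2u\,\nn=(\HH k-f)\nn-\nabla_\Gamma k$. Hence
\begin{equation}\label{Lz}
\Lambda z\geq\partial_\nn Z=\mu k+x\cdot\nabla_\Gamma k-(\HH k-f)\,x\cdot\nn .
\end{equation}

Let $\phi(t)=\sqrt{t^2+\varepsilon^2}-\varepsilon$. The function $\phi(\widehat q)$ is subharmonic and has the same boundary values as the harmonic extension of $\phi(q)$. Comparing their normal derivatives gives the convexity inequality $\phi'(q)\Lambda q\geq\Lambda\phi(q)$. Thus
\begin{equation*}
\int_\Gamma z\,\phi'(q)\Lambda q\,d\sigma\geq\int_\Gamma z\,\Lambda\phi(q)\,d\sigma=\int_\Gamma\phi(q)\Lambda z\,d\sigma .
\end{equation*}
Let $\varepsilon\to0$ and use \eqref{Lz}.
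\end{proof}

\begin{Theorem}\label{main}
Assume $(H_\mu)$ and let $m\in\R$. For every smooth admissible $r$, the gradient \eqref{G} of $\Jm$ satisfies
\begin{equation}\label{dominance}
-\int_\Gamma\sgn(k-g)\,G\;x\cdot\nn\,d\sigma\geq\int_\Gamma\omega\,|k-g|\,\big[(\mu-m)k+mg+x\cdot\nabla g\big]\,d\sigma .
\end{equation}
Consequently, if $m\leq\mu$ and $mg+x\cdot\nabla g>0$, then every smooth stationary point of $\Jm$ solves $(\mathbf P)$.
\end{Theorem}

\begin{proof}
Let $\psi=\frac12p|p|\in C^1(\Gamma)$, so that $\nabla_\Gamma\psi=|p|\nabla_\Gamma p$. Insert \eqref{G} and apply Lemma \ref{kato} to $q=\omega p$. The terms containing $\HH k-f$ cancel. Since
\begin{equation*}
x\cdot\nabla_\Gamma k+(x\cdot\nn)\,\partial_\nn g=x\cdot\nabla_\Gamma p+x\cdot\nabla g,
\end{equation*}
the left side of \eqref{dominance} is at least
\begin{equation}\label{two}
\int_\Gamma\omega|p|\,(\mu k+x\cdot\nabla g)\,d\sigma+\int_\Gamma\big[\omega\,x\cdot\nabla_\Gamma\psi-\psi\,(\HH\omega+\partial_\nn\omega)\,x\cdot\nn\big]\,d\sigma .
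\end{equation}
The remaining curvature term is removed by the tangential Green formula:
\begin{equation*}
\int_\Gamma\HH\psi\omega\,x\cdot\nn\,d\sigma=\int_\Gamma\dv_\Gamma(\psi\omega x)\,d\sigma=\int_\Gamma\big[\omega\,x\cdot\nabla_\Gamma\psi+\psi\,x\cdot\nabla_\Gamma\omega+(n-1)\psi\omega\big]\,d\sigma .
\end{equation*}
The second integral in \eqref{two} therefore equals
\begin{equation*}
-\int_\Gamma\psi\,\big[(n-1)\omega+x\cdot\nabla\omega\big]\,d\sigma=-m\int_\Gamma\omega|p|\,(k-g)\,d\sigma .
\end{equation*}
This proves \eqref{dominance}. Under the additional assumptions the bracket in \eqref{dominance} is positive, so $G=0$ forces $k=g$.
\end{proof}

Taking $\mu=1$, and $m=(n-1)/2$ or $m=1$, we obtain the following.

\begin{Corollary}\label{cor}
Assume $(H_1)$ and $x\cdot\nabla g\geq0$, as is the case for classical data. If $n\leq3$, every smooth admissible stationary point of $J$ solves $(\mathbf P)$, and \eqref{intro} holds for classical data. In every dimension, every smooth admissible stationary point of $J^{(1)}=\frac12\int_\Gamma|x|^{3-n}(k-g)^2\,d\sigma$ solves $(\mathbf P)$.
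\end{Corollary}

The corollary covers the L-shaped core used in the experiments of \cite{GL}. For the Ritz--Galerkin method we get a statement on arbitrary bounded sets.

\begin{Corollary}\label{galerkin}
Assume $(H_\mu)$, $m\leq\mu$ and $mg+x\cdot\nabla g>0$. Let $V_1\subset V_2\subset\dots$ be subspaces of $X$ whose union is dense in $C(\Sp)$. Let $r_N\in V_N$ be admissible and stationary for $\Jm|_{V_N}$. Suppose that $(r_N)$ is bounded in $X$ and that the distance from $\partial D_{r_N}$ to $K$ is bounded away from zero. Then $\Jm(r_N)\to0$, and every accumulation point of $(r_N)$ in $C^3(\Sp)$ solves $(\mathbf P)$.
\end{Corollary}

\begin{proof}
Every subsequence has a further subsequence converging in $C^3$ to an admissible $r\in X$. By the Schauder estimates near the outer boundary and uniqueness for the Dirichlet problem, the functions $k$ and $G$ converge uniformly on $\Sp$. The limit $Gr^{n-1}$ is orthogonal to every $V_N$, so it vanishes. Theorem \ref{main} applies.
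\end{proof}

\begin{Remark}
Under $(H_\mu)$ and $\mu g+x\cdot\nabla g>0$, the condition $A=\HH+(\partial_\nn g-f)/g\geq0$ of \cite{GL} is not needed for local coercivity either. At a smooth admissible solution, \cite{GL} gives
\begin{equation*}
d^2J[dr,dr]=\|(\Lambda+A)(g\,dr\;\theta\cdot\nn)\|_{L^2(\Gamma)}^2 ,
\end{equation*}
and $\Lambda+A:H^1(\Gamma)\to L^2(\Gamma)$ is a compact perturbation of an isomorphism. If $(\Lambda+A)q=0$, then $q\in C^{1,\alpha}$, and Lemma \ref{kato} with $k=g$ gives $\int_\Gamma|q|(\mu g+x\cdot\nabla g)\,d\sigma\leq0$. So $\Lambda+A$ is an isomorphism, and the Hessian is coercive in $H^1$.
\end{Remark}

\subsection{Annular domains in the plane}

In this subsection $n=2$, the data are classical, $K$ is convex with $C^{3,\alpha}$ boundary, and $\Gamma$ is any $C^{3,\alpha}$ Jordan curve enclosing $K$. Let $\nu$ be the outer normal of $K$, and let $e^\perp$ denote the rotation of $e$ by $\pi/2$. We parametrize both curves counterclockwise by arc length $s$. The unit tangent is $\tg=\nn^\perp$ on $\Gamma$ and $\tg=\nu^\perp$ on $\Sigma$. Thus $\partial_s\tg=-\HH\nn$ on $\Gamma$, and $\partial_s\nu=\HH_\Sigma\tg$ on $\Sigma$ with $\HH_\Sigma\geq0$.

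\begin{Lemma}\label{stress}
Let $S\in C^1(\overline\Omega;\R^{2\times2})$ be symmetric, trace free and divergence free. Suppose that
\begin{equation*}
S\nn=\partial_s(q\tg)\ \text{ on }\Gamma,\qquad S\nu=\gamma\nu\ \text{ on }\Sigma
\end{equation*}
for some $q\in C^1(\Gamma)$ and $\gamma\in C(\Sigma)$. Then $q\geq0$ on $\Gamma$ or $q\leq0$ on $\Gamma$, and
\begin{equation}\label{poh}
\int_\Gamma q\,ds+\int_\Sigma\gamma\,x\cdot\nu\,ds=0 .
\end{equation}
\end{Lemma}

\begin{proof}
Identity \eqref{poh} follows from $\dv(Sx)=0$ and $\int_\Gamma x\cdot\partial_s(q\tg)\,ds=-\int_\Gamma q\,ds$.

Since $S$ is symmetric and trace free, $Se^\perp=-(Se)^\perp$, and the rows of $S$ are also curl free. On $\Gamma$ we get $S\tg=\partial_s(q\nn)$, so the rows have zero period. Hence there is a vector field $Y$ on $\overline\Omega$ with $DY=S$ and $Y=q\nn$ on $\Gamma$.

Both $Y$ and $\nabla u$ are divergence free and curl free, so their complex conjugates are holomorphic. Moreover $\nabla u\neq0$ in $\overline\Omega$, by conformal mapping onto a round annulus and Hopf's lemma. Define the holomorphic function
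\begin{equation*}
\beta+i\widetilde\beta=-\overline Y\big/\,\overline{\nabla u} .
\end{equation*}
On $\Gamma$ we have $\beta=q/k$ and $\widetilde\beta=0$, hence $\partial_\nn\beta=0$. On $\Sigma$ write $Y=b\nu+a\tg$. There $\nabla u=-|\nabla u|\nu$ and $\partial_sY=S\tg=-\gamma\tg$. Therefore
\begin{equation*}
\beta=\frac b{|\nabla u|},\qquad\partial_\nu\beta=\partial_s\widetilde\beta=-\partial_s\frac a{|\nabla u|},\qquad\partial_sb=\HH_\Sigma\,a .
\end{equation*}

We claim that
\begin{equation}\label{claim}
\int_{\Sigma\cap\{\beta>0\}}\partial_\nu\beta\,ds\geq0 .
\end{equation}
If $b>0$ on all of $\Sigma$, the integral is zero. Otherwise let $(s_0,s_1)$ be a component of $\{b>0\}$. Then $\partial_sb>0$ at points arbitrarily close to $s_0$, and $\partial_sb<0$ at points arbitrarily close to $s_1$. Since $\HH_\Sigma\geq0$, this gives $a(s_0)\geq0\geq a(s_1)$. So each component contributes a nonnegative amount, which proves \eqref{claim}.

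Let $\phi_\varepsilon$ be smooth and convex, with $\phi_\varepsilon=0$ on $(-\infty,0]$ and $\phi_\varepsilon'=1$ on $[\varepsilon,\infty)$. Then $\Delta\phi_\varepsilon(\beta)\geq0$ and
\begin{equation*}
\int_\Omega\Delta\phi_\varepsilon(\beta)\,dx=-\int_\Sigma\phi_\varepsilon'(\beta)\,\partial_\nu\beta\,ds .
\end{equation*}
By \eqref{claim}, $\Delta\phi_\varepsilon(\beta)\to0$ in $L^1(\Omega)$. Thus $\max(\beta,0)$ is harmonic, and either $\beta>0$ or $\beta\leq0$ throughout $\Omega$.
\end{proof}

\begin{Theorem}\label{planar}
Let $n=2$, let the data be classical, and let $K$ be convex with $C^{3,\alpha}$ boundary. If a $C^{3,\alpha}$ Jordan curve $\Gamma$ enclosing $K$ is stationary for $J$ or for $J_4$, then it solves $(\mathbf P)$.
\end{Theorem}

\begin{proof}
Suppose that $\Gamma$ is stationary for $J$. The proof of Lemma \ref{euler} does not use star-shapedness, so \eqref{EL} holds. Let
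\begin{equation*}
S=(\nabla u\cdot\nabla\widehat p)\,I-\nabla u\otimes\nabla\widehat p-\nabla\widehat p\otimes\nabla u .
\end{equation*}
On $\Gamma$ we have $S\nn=k(\Lambda p)\nn+k(\partial_sk)\tg$. By \eqref{EL}, Lemma \ref{stress} applies with
\begin{equation*}
q=\tfrac12(k^2-g^2),\qquad\gamma=|\nabla u|\,\partial_\nu\widehat p .
\end{equation*}
So $p$ has one sign on $\Gamma$. By the maximum principle $\gamma$ has the same sign. Since $x\cdot\nu\geq0$, \eqref{poh} gives $q=0$.

Suppose next that $\Gamma$ is stationary for $J_4$. The Euler derivative of $J_4$ has the density
\begin{equation*}
-\big(k^2-g^2+(\partial_sw)^2+2g\HH w\big),
\end{equation*}
see \cite{EH3}, or \cite[Section 4]{GL}, where $J_4/2$ is denoted by $\widetilde J$. Put $\mathsf T(y)=\frac12|\nabla y|^2I-\nabla y\otimes\nabla y$ and $S=\mathsf T(v)-\mathsf T(u)$. On $\Gamma$ we have $\nabla v=(\partial_sw)\tg-g\nn$, so
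\begin{equation*}
S\nn=\tfrac12\big(k^2-g^2+(\partial_sw)^2\big)\nn+g(\partial_sw)\tg=\partial_s(gw\tg).
\end{equation*}
Lemma \ref{stress} applies with $q=gw$ and $\gamma=-\frac12(\partial_\nu u+\partial_\nu v)\,\partial_\nu w$. Both $u$ and $v$ attain their maximum $h$ on $\Sigma$, so $\partial_\nu u+\partial_\nu v\leq0$. Again $q$ and $\gamma$ have one and the same sign, and \eqref{poh} gives $w=0$.
\end{proof}

\section{Global convergence}

The absence of false stationary points does not by itself give convergence, since the iterates might lose regularity. We therefore prove a version of \eqref{dominance} for finite steps and rough boundaries.

In this section the data are classical, $K=\overline{D_\ell}$ with $\ell$ positive and Lipschitz, and
\begin{equation}\label{standing}
(H_\mu)\text{ holds},\qquad0<m<\mu,\qquad\kappa:=2\min(m,\mu-m).
\end{equation}
By Lemma \ref{classical} this includes $J$ itself when $n=2$, and when $n=3$ and $\ell\in C^2$. For $n\geq4$ it includes $J^{(1)}$ when $\ell\in C^2$, and $J$ when $K$ is a ball centred at the origin.

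Fix $R\geq\max\ell+h/g$ and $M\in[\Lip(\log\ell),\infty]$, where $\Lip$ refers to the geodesic distance. Let
\begin{equation*}
\UU=\{r\text{ Lipschitz on }\Sp:\ \ell<r\leq R,\ \Lip(\log r)\leq M\}.
\end{equation*}
The main case is $M=\infty$. A finite $M$ is the slope constraint often imposed in practice, and no constant in Theorems \ref{path}--\ref{conv} depends on it. We write $\|\cdot\|$ for the norm of $L^2(\Sp)$.

\subsection{Several lemmas}

For a bounded measurable set $P\supset K$ let
\begin{equation*}
\cp(P)=\inf\Big\{\int|\nabla\varphi|^2\,dx:\ \varphi\in H^1(\R^n),\ \varphi\geq h\text{ a.e. in }K,\ \varphi=0\text{ a.e. outside }P\Big\},
\end{equation*}
and let $E(P)=\cp(P)+g^2|P|$ be the Alt--Caffarelli energy. We abbreviate $\cp(r)=\cp(D_r)$ and $E(r)=E(D_r)$. If $r$ is admissible, then $\cp(r)=\int_\Omega|\nabla u|^2\,dx$.

We use the following result of Jerison and Kenig \cite{JK}, see also \cite{Verchota}. If a harmonic function in $D_r$ has Lipschitz boundary values, then the nontangential maximal function of its gradient is in $L^2(\Gamma)$. The gradient has nontangential limits almost everywhere, and their tangential part is the tangential gradient of the boundary values.

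Let $\eta$ be a smooth function equal to $0$ near $K$ and to $1$ near $\Gamma$. In $D_r$, the product $\eta u$ is the sum of a smooth Newtonian potential and such a harmonic function. Consequently there is $k\in L^2(\Gamma)$, $k\geq0$, with
\begin{equation}\label{nt}
\nabla u(\lambda x)\to-k(x)\nn(x)\quad\text{as }\lambda\uparrow1,\quad\text{for a.e. }x\in\Gamma\text{ and in }L^2(\Gamma).
\end{equation}
In particular $\Jm$ is finite on $\UU$.

\begin{Lemma}\label{lip}
Let $r,r_1,r_2$ be admissible Lipschitz functions.
\begin{itemize}
\item[(a)] For $\zeta\in C^\infty(\Sp)$, the function $\varepsilon\mapsto\cp(e^{\varepsilon\zeta}r)$ has the derivative $-\int_\Sp\zeta k^2r^n\,d\theta$ at $\varepsilon=0$. Hence $E(e^{\varepsilon\zeta}r)$ has the derivative $\int_\Sp\zeta(g^2-k^2)r^n\,d\theta$.
\item[(b)] If $\varphi$ is smooth and vanishes near $K$, then $\int_\Gamma\varphi k\,d\sigma=-\int_\Omega\nabla u\cdot\nabla\varphi\,dx$. Moreover $h\int_\Gamma k\,d\sigma=\cp(r)$.
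\item[(c)] If $r_1\leq\lambda r_2$ with $\lambda\geq1$, then $\lambda^\mu k_1\leq k_2$ and $\lambda k_1\leq k_2$ almost everywhere on $\{r_1=\lambda r_2\}$.
\end{itemize}
\end{Lemma}

\begin{proof}
(a) For small $\varepsilon$, the flow of $\xi=\eta(x)\zeta(x/|x|)x$ fixes $K$ and maps $D_r$ onto $D_{e^{\varepsilon\zeta}r}$. Pulling back the Dirichlet integral shows that the derivative is
\begin{equation}\label{volume}
\int_\Omega\big(|\nabla u|^2\dv\xi-2\nabla u\cdot D\xi\,\nabla u\big)\,dx .
\end{equation}
The integrand is the divergence of $|\nabla u|^2\xi-2(\xi\cdot\nabla u)\nabla u$. Integrate over $D_{\lambda r}\setminus K$, let $\lambda\uparrow1$, and use \eqref{nt} and \eqref{measure}.

(b) The first identity follows by the same limit. For the second take $\varphi=h\eta$ and note that $h-u-h\eta\in H^1_0(\Omega)$.

(c) At a point of the contact set, both sides of the inequality in Lemma \ref{scaling} vanish. Comparing their radial derivatives gives $\lambda^\mu k_1\,\theta\cdot\nn_1\leq k_2\,\theta\cdot\nn_2$ almost everywhere on this set. There $\nabla_\Sp\log r_1=\nabla_\Sp\log r_2$ almost everywhere, so $\nn_1=\nn_2$. The second inequality follows in the same way from $(H_1)$.
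\end{proof}

For $r\in\UU$ and $t\geq0$ consider the problem with two obstacles
\begin{equation}\label{obstacle}
\min\{E(P):\ P^-\subset P\subset P^+\},\qquad P^-=K\cup D_{e^{-t}r},\qquad P^+=D_{\min(e^tr,R)} .
\end{equation}

\begin{Lemma}\label{obs}
Problem \eqref{obstacle} has a unique solution up to null sets. It is of the form $D_{T_tr}$ with $T_tr\in\UU$, and
\begin{equation}\label{contraction}
\|\log T_tr-\log T_{t'}r'\|_\infty\leq\|\log r-\log r'\|_\infty+|t-t'| .
\end{equation}
\end{Lemma}

\begin{proof}
\emph{Existence.} The potentials of a minimizing sequence converge, along a subsequence, weakly in $H^1$ and almost everywhere to some $\varphi$. By lower semicontinuity and Fatou's lemma, $P^-\cup(P^+\cap\{\varphi\neq0\})$ is a minimizer.

\emph{Comparison.} We use the standard argument with minima and maxima of potentials. Let $P_1,P_2$ be minimizers for the obstacles $P_1^\pm,P_2^\pm$. Let $L=\lambda Q$, where $\lambda>1$ and $Q$ is a rotation. We claim that
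\begin{equation}\label{comp}
K\subset LK\ \text{ and }\ P_1^\pm\subset LP_2^\pm\quad\Longrightarrow\quad|P_1\setminus LP_2|=0 .
\end{equation}
By scaling, $LP_2$ is a minimizer for the core $LK$, the obstacles $LP_2^\pm$ and the constant $g/\lambda$. Let $\varphi_1,\varphi_2\geq0$ be the potentials of $P_1$ and $LP_2$. Compare $P_1$ with $P_1\cap LP_2$, using $\min(\varphi_1,\varphi_2)$, and compare $LP_2$ with $P_1\cup LP_2$, using $\max(\varphi_1,\varphi_2)$. In the sum of the two inequalities the Dirichlet integrals cancel. What remains is $g^2(1-\lambda^{-2})|P_1\setminus LP_2|\leq0$.

\emph{Graph property.} Replace a minimizer $P$ by the set of its points of density one. Let $M'=\max(\Lip\log r,\Lip\log\ell)$. Given $\theta,\theta'\in\Sp$ at distance $d$, choose a rotation $Q$ with $Q\theta'=\theta$ which moves no point of $\Sp$ by more than $d$. For $\lambda>e^{M'd}$, \eqref{comp} gives $P\subset\lambda QP$. That is,
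\begin{equation*}
\varrho\theta\in P\quad\Longrightarrow\quad\lambda^{-1}\varrho\theta'\in P .
\end{equation*}
So $\widetilde r(\theta)=\sup\{\varrho:\varrho\theta\in P\}$ satisfies $\Lip(\log\widetilde r)\leq M'\leq M$. The case $\theta=\theta'$ shows that $D_{\widetilde r}\subset P\subset\overline{D_{\widetilde r}}$. Uniqueness and \eqref{contraction} follow from \eqref{comp} with $Q=I$.

\emph{Separation from the core.} Suppose that $x_0\in\Sigma\cap\partial D_{\widetilde r}$. For small $\varepsilon$ the ball $B_\varepsilon=B_\varepsilon(x_0)$ lies in $P^+$. Let $\varphi$ be the potential of $P$. Let $\varphi_\varepsilon$ minimize the Dirichlet integral among the functions that equal $\varphi$ outside $B_\varepsilon$ and are at least $h$ on $K$. It is nonnegative and superharmonic in $B_\varepsilon$.

Both $K$ and $\R^n\setminus D_{\widetilde r}$ occupy a fixed fraction of $B_{\varepsilon/4}$. So $\varphi_\varepsilon\geq c>0$ in $B_{\varepsilon/4}$ by the mean value inequality, while $\varphi=0$ on a fixed fraction of this ball. The variational inequality for $\varphi_\varepsilon$ and Poincar\'e's inequality give
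\begin{equation*}
\int|\nabla\varphi|^2\,dx-\int|\nabla\varphi_\varepsilon|^2\,dx\geq\int|\nabla(\varphi-\varphi_\varepsilon)|^2\,dx\geq c'\varepsilon^{n-2}.
\end{equation*}
Hence $E(P\cup B_\varepsilon)\leq E(P)-c'\varepsilon^{n-2}+g^2|B_\varepsilon|<E(P)$ for small $\varepsilon$, a contradiction. Thus $\widetilde r>\ell$.
\end{proof}

\subsection{A global descent path}

Let $t_0=\log(R/\min\ell)$. For $t\geq t_0$ the obstacles in \eqref{obstacle} are $K$ and $B_R(0)$. So $T_tr$ is then a fixed function $r^*\in\UU$, which minimizes $E$ over $\UU$. Although $T_t$ is defined through $E$, it also decreases the tracking functional.

\begin{Theorem}\label{path}
Under the assumptions of this section, for all $r\in\UU$ and $t\geq0$,
\begin{equation}\label{decay}
\|\log T_tr-\log r\|_\infty\leq t,\qquad\Jm(T_tr)\leq e^{-\kappa t}\Jm(r).
\end{equation}
In particular $\Jm(r^*)=0$. In the uniform topology, every set $\{r\in\UU:\Jm(r)\leq c\}$ with $c\geq0$ is contractible, and $\Jm$ vanishes at each of its local minimizers in $\UU$.
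\end{Theorem}

\begin{proof}
The first inequality holds by construction. Let $t>0$ and $\widetilde r=T_tr$, with flux $\widetilde k$. If a smooth $\zeta\leq0$ is supported in the open set $\{\widetilde r>e^{-t}r\}$, then $e^{\varepsilon\zeta}\widetilde r$ is a competitor in \eqref{obstacle} for small $\varepsilon>0$. By Lemma \ref{lip}(a), $\widetilde k\geq g$ almost everywhere on that set. In the same way, $\widetilde k\leq g$ almost everywhere on $\{\widetilde r<\min(e^tr,R)\}$.

If $\widetilde r(\theta)=R$, the affine function $g(R-x\cdot\theta)$ lies above the state of $\widetilde r$, by the choice of $R$, and vanishes at $R\theta$. The normal is radial almost everywhere on $\{\widetilde r=R\}$, so $\widetilde k\leq g$ almost everywhere there as well.

Now apply Lemma \ref{lip}(c) with $\lambda=e^t$ to the pairs $(\widetilde r,r)$ and $(r,\widetilde r)$. Almost everywhere we obtain
\begin{equation*}
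\begin{aligned}
&\widetilde k=g&&\text{on }\{e^{-t}r<\widetilde r<e^tr\},\\
&0\leq\widetilde k-g\leq e^{-\mu t}k-g\leq e^{-\mu t}(k-g)&&\text{on }\{\widetilde r=e^tr\},\\
&0\leq g-\widetilde k\leq g-k&&\text{on }\{\widetilde r=e^{-t}r\}.
\end{aligned}
\end{equation*}
By \eqref{measure}, $\omega\,d\sigma=r^{2m}\sqrt{1+|\nabla_\Sp\log r|^2}\,d\theta$. Almost everywhere on $\{\widetilde r=e^{\pm t}r\}$, passing from $r$ to $\widetilde r$ multiplies this density by $e^{\pm2mt}$. So the integrand of $\Jm$ becomes zero on the first set. It is multiplied by at most $e^{-2(\mu-m)t}$ on the second, and by at most $e^{-2mt}$ on the third. This proves \eqref{decay}.

Letting $t\to\infty$ gives $\Jm(r^*)=0$. By \eqref{contraction} and \eqref{decay}, the maps $T_t$, $0\leq t\leq t_0$, contract each sublevel set to $r^*$ within itself. If $\Jm(r)>0$, then $T_tr$ has a smaller value and tends to $r$ uniformly as $t\downarrow0$.
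\end{proof}

\subsection{A global error estimate}

\begin{Theorem}\label{error}
There is a constant $C_1$, depending only on $n$, $m$, $g$, $R$ and $\min\ell$, such that
\begin{equation*}
E(r)-E(r^*)+\|r-r^*\|^2\leq C_1\Jm(r)\qquad\text{for all }r\in\UU .
\end{equation*}
In particular $r^*$ is the only zero of $\Jm$ in $\UU$.
\end{Theorem}

\begin{proof}
Let $\delta=\log(r^*/r)$, and for $s\geq0$ put
\begin{equation*}
r_s=r\exp\big(\sgn(\delta)\min(|\delta|,s)\big),\qquad\chi_s=\mathbf 1_{\{\delta>s\}}-\mathbf 1_{\{\delta<-s\}} .
\end{equation*}
The functions $r_s$ are admissible, $r_0=r$, and $r_s=r^*$ for large $s$. Let $k_s$ be the flux of $r_s$. Since $e^{-|\varepsilon|}r_s\leq r_{s+\varepsilon}\leq e^{|\varepsilon|}r_s$, the monotonicity of $\cp$ and Lemma \ref{lip}(a) show that $E(r_s)$ is continuous in $s$.

Let $s>0$ be such that $\{|\delta|=s\}$ is a null set. This excludes only countably many values. Given $b>0$, choose smooth functions $\zeta^\pm:\Sp\to[-1,1]$ which equal $\pm1$ where $||\delta|-s|\leq b$ and equal $\chi_s$ where $||\delta|-s|\geq2b$. For small $|\varepsilon|$, the function $r_{s+\varepsilon}$ lies between $e^{\varepsilon\zeta^-}r_s$ and $e^{\varepsilon\zeta^+}r_s$. Apply Lemma \ref{lip}(a) to these two functions, use the monotonicity of capacity and of volume, and let $b\to0$. This gives
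\begin{equation*}
\frac d{ds}E(r_s)=\int_\Sp\chi_s\,(g^2-k_s^2)\,r_s^n\,d\theta .
\end{equation*}
By Lemma \ref{lip}(c), $k_sr_s\leq kr$ almost everywhere on $\{\delta>s\}$, and $k_sr_s\geq kr$ almost everywhere on $\{\delta<-s\}$. Therefore
\begin{equation*}
\frac d{ds}E(r_s)\geq\int_\Sp\chi_s\,(g^2r_s^2-k^2r^2)\,r_s^{n-2}\,d\theta .
\end{equation*}
The right side is bounded, and it is continuous outside the same countable set. A continuous function whose derivative is nonnegative outside a countable set is nondecreasing, so we may integrate in $s$. The substitution $\varrho=r_s(\theta)$ yields, with oriented inner integrals,
\begin{align*}
E(r^*)-E(r)&\geq\int_\Sp\int_r^{r^*}\big[g^2(\varrho^2-r^2)-(k^2-g^2)r^2\big]\varrho^{n-3}\,d\varrho\,d\theta\\
&\geq c\,\|r-r^*\|^2-C\int_\Sp|k^2-g^2|\,|r-r^*|\,d\theta .
\end{align*}
Here we used that all radii lie in $[\min\ell,R]$. Finally, $|k^2-g^2|\leq p^2+2g|p|$, $|r-r^*|\leq R$ and $\|p\|^2\leq C\Jm(r)$. Young's inequality and $E(r)\geq E(r^*)$ complete the proof.
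\end{proof}

Thus $r^*$ is the solution of $(\mathbf P)$, the condition $k=g$ being understood almost everywhere.

\subsection{The implicit gradient method}

Gradient descent on the Fourier coefficients of $r$, as in \cite{GL}, is, up to the normalization of the basis, an explicit discretization of the gradient flow in $L^2(\Sp)$. We consider the implicit discretization, in the variational form of De Giorgi's minimizing movements \cite{AGS}. Given a step size $\tau>0$ and $r_j\in\UU$, put
\begin{equation*}
\Psi_j(r)=\Jm(r)+\frac1{2\tau}\|r-r_j\|^2 ,
\end{equation*}
and choose any $r_{j+1}\in\UU$ that achieves at least half of the possible decrease:
\begin{equation}\label{step}
\Psi_j(r_{j+1})\leq\frac12\Big(\Psi_j(r_j)+\inf_\UU\Psi_j\Big).
\end{equation}
Such a choice always exists, and exact minimizers qualify.

\begin{Theorem}\label{conv}
Under the assumptions of this section, let $C_0=R^2|\Sp|/\kappa^2$. For every $r_0\in\UU$, every $\tau>0$ and every sequence satisfying \eqref{step},
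\begin{equation}\label{rate}
\frac1{C_1}\|r_j-r^*\|^2\leq\Jm(r_j)\leq\frac{4\big(C_0+\tau\Jm(r_0)\big)}{j\tau}\qquad(j\geq1).
\end{equation}
Let $r^\tau(t)=r_{\lceil t/\tau\rceil}$. Every sequence $\tau\to0$ has a subsequence along which $r^\tau(t)$ converges in $L^2(\Sp)$ for all $t\geq0$. Every limit curve is H\"older continuous in $L^2(\Sp)$, starts at $r_0$, and satisfies
\begin{equation*}
\|r(t)-r^*\|^2\leq\frac{4C_0C_1}t\qquad(t>0).
\end{equation*}
\end{Theorem}

\begin{proof}
Let $a_j=\Jm(r_j)$. By \eqref{step},
\begin{equation}\label{dissip}
a_{j+1}+\frac1{2\tau}\|r_{j+1}-r_j\|^2\leq a_j .
\end{equation}
Since $T_tr_j$ and $r_j$ are at most $R$, \eqref{decay} gives $|T_tr_j-r_j|\leq Rt$. With $y=\kappa t$ it follows that
\begin{equation*}
\Psi_j(T_tr_j)\leq e^{-y}a_j+\frac{C_0y^2}{2\tau}\leq a_j-a_jy+\frac12\Big(a_0+\frac{C_0}\tau\Big)y^2 .
\end{equation*}
Minimizing over $y\geq0$ and using \eqref{step}, we find
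\begin{equation*}
a_{j+1}\leq a_j-\frac{a_j^2}{4(a_0+C_0/\tau)} .
\end{equation*}
As long as $a_{j+1}>0$, this implies $1/a_{j+1}\geq1/a_j+\frac14(a_0+C_0/\tau)^{-1}$. Summation and Theorem \ref{error} give \eqref{rate}.

By \eqref{dissip}, $\|r^\tau(t)-r^\tau(t')\|^2\leq2a_0(|t-t'|+\tau)$. By Theorem \ref{error}, $\cp(r_j)\leq E(r^*)+C_1a_0$. The inequality $g^2\leq(k-g)^2+2gk$ and Lemma \ref{lip}(b) then bound the area of $\partial D_{r_j}$, independently of $j$ and $\tau$. So all iterates lie in a bounded subset of $W^{1,1}(\Sp)\cap L^\infty(\Sp)$, which is precompact in $L^2(\Sp)$. The Arzel\`a--Ascoli argument gives the convergent subsequence and the H\"older continuity. The last estimate is the limit of \eqref{rate}.
\end{proof}

\begin{Remark}\label{poly}
If $M=\infty$ and $r_0$ is a spherical polynomial, all iterates can be chosen to be spherical polynomials, of degrees depending on $j$. It suffices to show that every $r\in\UU$ is a uniform limit of polynomials $r^i\in\UU$ with $\Jm(r^i)\to\Jm(r)$.

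Convolve $r$ with the normalized kernels $c_i(1+\theta\cdot\theta')^i$. The resulting polynomials lie in $\UU$ for large $i$, are uniformly Lipschitz, and converge uniformly and in $H^1(\Sp)$. Their capacities converge, so their states converge in $H^1$. By \eqref{volume} with $\zeta=1$, the integrals $\int_\Sp(k^i)^2(r^i)^n\,d\theta$ converge to $\int_\Sp k^2r^n\,d\theta$. By Lemma \ref{lip}(b), $k^i\to k$ weakly in $L^2(\Sp)$. Hence $k^i\to k$ strongly, and $\Jm(r^i)\to\Jm(r)$.
\end{Remark}

\section{Counterexamples and discussions}

Under a dilation by $\lambda$, the surface measure grows like $\lambda^{n-1}$, while $(H_1)$ only guarantees that $k^2$ decays like $\lambda^{-2}$. This is the origin of the condition $n\leq3$. We now show that it cannot be removed from Corollary \ref{cor}, and that the corollary does not carry over to the weaker norms.

\begin{Theorem}\label{examples}
Let $K$ be the closed unit ball. In each of the following cases there are constants $g,h>0$ such that $(H_1)$ holds and some sphere centred at the origin is a false stationary point:
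\begin{itemize}
\item[(a)] for $J$, if $n\geq4$ and $f=|x|^{-9/4}$;
\item[(b)] for $J_4$, if $n\geq3$ and $f=|x|^{-9/4}$;
\item[(c)] for $J_2$, if $n\geq2$ and $f=0$.
\end{itemize}
\end{Theorem}

\begin{proof}
By symmetry, the density of each Euler derivative is constant on a sphere $\{|x|=\varrho\}$. So it suffices to find a critical radius at which the functional is positive. Put
\begin{equation*}
I(\varrho)=\int_1^\varrho s^{1-n}\,ds,\qquad F(\varrho)=\int_1^\varrho f(s)s^{n-1}\,ds .
\end{equation*}

In (a) and (b), $F(\varrho)$ grows like $\varrho^{n-9/4}$. The function $U(\varrho)=\int_\varrho^\infty F(s)s^{1-n}\,ds$ is finite and decreasing, and $-\Delta U=f$. With $h=U(1)$, condition $(H_1)$ holds. For the sphere of radius $\varrho$ we have $u=U-U(\varrho)I/I(\varrho)$. Hence $\varrho^{n-1}k=\Theta(\varrho)$, where $\Theta=F+U/I>0$, and
\begin{equation*}
J=\tfrac12|\Sp|\,\varrho^{1-n}(\Theta-g\varrho^{n-1})^2,\qquad J_4=|\Sp|\,I\,(\Theta-g\varrho^{n-1})^2 .
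\end{equation*}
For $g=0$, both expressions tend to infinity as $\varrho\downarrow1$. As $\varrho\to\infty$ they grow like $\varrho^{n-7/2}$ and $\varrho^{2n-9/2}$, respectively, and so tend to infinity in the stated dimensions. Each therefore has a positive minimum on a suitable compact interval, strictly below its values at the endpoints. This persists for small $g>0$.

In (c) we have $J_2=\frac12|\Sp|\,\varrho^{n-1}(h-g\varrho^{n-1}I)^2$. If $(n-1)h>2g$, this function is positive and increasing at $\varrho=1$. It vanishes at the radius of the solution, so it has a positive local maximum in between.
\end{proof}

Table \ref{tab} collects the results for data satisfying $(H_1)$ with constant $g$. In three dimensions it gives a global counterpart of the local distinction drawn in \cite{GL}. In this class of data, tracking in the energy norm can produce false stationary points, and tracking half an order higher cannot.

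\begin{table}[h]
\centering
\caption{False stationary points among smooth star-shaped domains, under $(H_1)$ and for constant $g$.}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
objective&norm of the Dirichlet data&dimension&false stationary points\\
\hline
$J_2$&$L^2$&$n\geq2$&can occur\\
\hline
$J_4$&$H^{1/2}$&$n\geq3$&can occur\\
\hline
$J=J_1$&$H^1$&$n=2,3$&never occur\\
\hline
$J=J_1$&$H^1$&$n\geq4$&can occur\\
\hline
$J^{(1)}$&$H^1$, weighted&$n\geq2$&never occur\\
\hline
\end{tabular}
\end{table}

Three questions are not settled here. First, the examples (a) and (b) use a source term, and we do not know whether such examples exist for classical data and a star-shaped core. Second, we do not prove that the limit curves of Theorem \ref{conv} are smooth solutions of the gradient flow. Third, for the explicit method in a fixed space $V_N$, Corollary \ref{galerkin} needs a bound in $X$. It does not exclude discrete stationary points that oscillate on the scale of the discretization.

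\end{document}
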